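\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{How Far the Phase Transition of Corrupted Sensing Can Lie from the Statistical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu and Lei completed the proof that constrained corrupted sensing has a phase transition where the number $m$ of measurements equals the statistical dimension $\delta$ of a product of two tangent cones. We determine how much of this rule survives when the tangent cone is closed but need not be a product, as in penalized recovery. We consider noiseless Gaussian measurements of a signal of length $n$ proportional to $m$, with signal and corruption scaled equally. Up to lower-order terms, every such program succeeds with high probability if $\delta<m/2$ and fails with high probability if $\delta>2m-m^2/(n+m)$. Penalized programs built from norms show that neither bound can be improved. The same window is exact for demixing in a fixed number of random orthogonal bases. We also find the exact Gaussian window for every fixed relative scaling, and we remove a factor of two from the exact recovery condition of Foygel and Mackey for penalized programs, which makes that condition sharp.
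\end{abstract}

\section{Introduction}
In corrupted sensing one observes
\[
y=\Psi x^\star+\sigma v^\star ,
\]
where $\Psi\in\R^{m\times n}$ has independent standard normal entries and $\sigma>0$ is a known scale. Both the signal $x^\star\in\R^n$ and the corruption $v^\star\in\R^m$ are to be recovered. In the closely related demixing problem, $\Psi$ is replaced by independent Haar orthogonal matrices $U_l\in\R^{m\times m}$. We write both problems as $y=Az^\star$ with $z^\star\in\R^N$, where
\begin{align}
A&=[\,\Psi,\ \sigma I\,], & N&=n+m, \tag{G}\\
A&=[\,U_1,\dots,U_{k-1},\ I\,], & N&=km,\quad k\ge2. \tag{O}
\end{align}
The usual choice in (G) is $\sigma=\sqrt m$, which gives all columns about the same length \cite{FM,CL,SCL}. For a convex function $F$ that promotes the expected structure, one solves
\begin{equation}\label{prog}
\min F(z),\quad\text{s.t. } Az=y .
\end{equation}
A \emph{constrained} program minimizes a penalty $f_1(x)$ subject to the prior knowledge $f_2(v)\le f_2(v^\star)$. Its tangent cone $\D$ is a product $\D_s\times\D_c$. Without such knowledge one uses a \emph{penalized} program, $F=f_1(x)+f_2(v)$, whose tangent cone is in general not a product.

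Building on Foygel and Mackey \cite{FM}, Zhang, Liu and Lei \cite{ZLL} showed that the constrained program has a phase transition at $m=\delta(\D)$, where $\delta$ is the statistical dimension (see also \cite{HR}). In their Remarks 2--4 they compare (G) with model (O) and with a matrix whose two blocks are both random. For product cones the three thresholds agree \cite{ALMT,MT,OT}. For a fully Gaussian matrix the rule $m=\delta(\D)$ holds for \emph{every} closed convex cone \cite{ALMT}. This raises the question of how far the theorem of \cite{ZLL} extends beyond products.

Some deviation is to be expected. It is visible in the simulations of \cite[Remark 4]{FM}, and a replica calculation predicts it for $\ell_1$ recovery in model (O) \cite{KVC}. Sun, Cui and Liu \cite{SCL} describe the threshold of a given penalized program by a different functional of the two subdifferentials. Chen and Liu \cite{CL} show that a number of measurements of order $\delta(\D)$ suffices, with an unspecified constant. To our knowledge, the largest possible deviation has not been determined in either direction.

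In this paper we determine it in both directions, for noiseless measurements and proportional dimensions. In (G) with $\sigma=\sqrt m$, and in (O), the statistical dimension decides the outcome outside the window $[m/2,\ 2m-m^2/N]$, and no smaller window has this property.

\section{Preliminaries}
Throughout, $F$ is a proper convex function that is finite at $z^\star$, and neither $F$ nor $z^\star$ depends on $A$. Program \eqref{prog} \emph{succeeds} if $z^\star$ is its only solution, and \emph{fails} otherwise. Its tangent cone is
\[
\D=\{z\in\R^N: F(z^\star+tz)\le F(z^\star)\text{ for some }t>0\}.
\]
We split $z\in\R^N$ into blocks $z_1,\dots,z_k$ that match the blocks of $A$, so $k=2$ in (G).

Let $\Pi_\cC$ be the projection onto a closed convex cone $\cC\subset\R^N$, and let $\cC^\circ$ be the polar cone. Then
\[
\|\Pi_\cC u\|=\max\{\ip uz:z\in\cC,\ \|z\|\le1\}=\dist(u,\cC^\circ).
\]
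The statistical dimension is $\delta(\cC)=\E\|\Pi_\cC g\|^2$, where $g$ is standard normal. It satisfies $\delta(\cC)+\delta(\cC^\circ)=N$, and it is within $1$ of the squared spherical Gaussian width used in \cite{ZLL}; see \cite[Propositions 3.1 and 10.2]{ALMT}.

The Gaussian distance to a set $T$ is $\eta(T)=(\E\dist^2(g,T))^{1/2}$. Subgradients at $z^\star$ lie in $\D^\circ$. Hence, for closed $\D$,
\begin{equation}\label{eta}
\delta(\D)\le\eta^2(\tau\,\partial F(z^\star))\qquad\text{for all }\tau>0 .
\end{equation}

\section{Main Results}
\begin{theorem}[The exact window]\label{th1}
Fix $K\ge2$. Consider model (G) with $\sigma=\sqrt m$ and $1/K\le n/m\le K$, or model (O) with $k\le K$. Put
\[
\delta_-=\frac m2,\qquad \delta_+=2m-\frac{m^2}{N}.
\]
There are $C,c>0$, depending only on $K$, such that (a) and (b) hold for all $t\ge0$ and all programs \eqref{prog} with closed tangent cone.
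\begin{enumerate}
\item[(a)] If $\sqrt{\delta(\D)}\le\sqrt{\delta_-}-t$, the program succeeds with probability at least $1-N^C\exp(-ct^2)$.
\item[(b)] If $\sqrt{\delta(\D)}\ge\sqrt{\delta_+}+t$, the program fails with probability at least $1-N^C\exp(-ct^2)$.
\item[(c)] Both bounds are sharp. Let $\epsilon>0$, and let $m\to\infty$ with $N/m$ fixed. There are programs with $\delta(\D)\le\delta_-+\epsilon m$ that fail with probability tending to one, and programs with $\delta(\D)\ge\delta_+-\epsilon m$ that succeed with probability tending to one. In both cases $\D$ is closed and $F(z)=\sum_lf_l(z_l)$, where each $f_l$ is a norm.
\end{enumerate}
\end{theorem}

The scale $\sigma$ is irrelevant for product cones, but it matters for general cones. One may therefore hope that another scale closes the window. To describe what happens, define for $P>0$
\begin{equation}\label{phi}
\phi(P)=\max_{0\le\lambda\le1}\big[2\lambda\sigma P-\lambda^2(P^2+\sigma^2-m)\big]
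=\begin{cases}m-(P-\sigma)^2,& P^2-\sigma P+\sigma^2\le m,\\[3pt]
\dfrac{\sigma^2P^2}{P^2+\sigma^2-m},&\text{otherwise,}\end{cases}
\end{equation}
and set
\begin{equation}\label{d}
d(m,n,\sigma)=\min\Big\{\frac{m^2}{m+\sigma^2},\ \phi\big(\max\{\sigma,\sqrt n\}\big)\Big\}.
\end{equation}
In $d(n,m,\sigma)$, the letters $m$ and $n$ are exchanged in both \eqref{phi} and \eqref{d}.

\begin{theorem}[The exact window for every scaling]\label{th2}
Consider model (G) with $n/m$ and $\sigma^2/m$ in $[1/K,K]$, and put
\[
\delta_-=d(m,n,\sigma),\qquad\delta_+=N-d(n,m,\sigma).
\]
Then (a) and (b) of Theorem \ref{th1} hold with $C$ in place of $N^C$. Statement (c) holds as $m\to\infty$ with $n/m$ and $\sigma^2/m$ fixed, with $f_1,f_2$ proper convex functions that need not be norms.
\end{theorem}

The last theorem uses the quantities in which penalized guarantees are usually stated. It places no restriction on $n/m$ and does not assume that $\D$ is closed.

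\begin{theorem}[Sharp condition for penalized recovery]\label{th3}
Consider model (G) with $\sigma=\sqrt m$, and let $F=f_1(x)+f_2(v)$ with $f_1,f_2$ finite and convex. For $\tau>0$ put $\eta_s=\eta(\tau\partial f_1(x^\star))$ and $\eta_c=\eta(\tau\partial f_2(v^\star))$. If $t\ge0$ and
\[
\sqrt m\ge\eta_s+\eta_c+t,
\]
then \eqref{prog} succeeds with probability at least $1-C\exp(-ct^2)$, where $C,c>0$ are absolute constants.

Conversely, let $0<\lambda<1$ and $\epsilon>0$, and let $m\to\infty$ with $n/m$ fixed. There are norms $f_1,f_2$, a point $z^\star$ and a value of $\tau$ such that $\eta_s/\sqrt m\to(1+\epsilon)\lambda$, $\eta_c/\sqrt m\to1-\lambda$, and \eqref{prog} fails with probability tending to one.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th1}--\ref{th3}]
See Appendix \ref{appA}.
\end{proof}

\begin{remark}[Comparison with product cones]
For product cones, the values of $\delta(\D)$ that leave the outcome undecided form an interval of length $O(\sqrt m)$ \cite{ZLL}. By Theorem \ref{th1}, for general cones this interval is longer than $m/2$. For $n=m$, the case simulated in \cite{ZLL}, it is $[m/2,\,3m/2]$. Theorem \ref{th1} also gives the best constant in the bound of \cite{CL} for noiseless Gaussian measurements in proportional dimensions: $(2+o(1))\delta(\D)$ measurements suffice, and $2$ cannot be lowered.
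\end{remark}

\begin{remark}[No scaling closes the window]
By \eqref{d},
\[
\delta_-\le\frac{m^2}{m+\sigma^2}<m<m+\frac{n\sigma^2}{n+\sigma^2}\le\delta_+ .
\]
If $\rho=\sigma^2/m$ is fixed and $n/m\to\infty$, the formulas of Theorem \ref{th2} give
\[
\frac{\delta_-}m\to\min\Big\{\rho,\frac1{1+\rho}\Big\},\qquad
\frac{\delta_+}m\to1+\max\big\{\rho,(1-\sqrt\rho)_+^2\big\}.
\]
In this limit the usual choice $\rho=1$ does not give the best guarantee. The best choice is $\rho=(\sqrt5-1)/2$, and it replaces the constant $2$ by the golden ratio $(1+\sqrt5)/2$.
\end{remark}

\begin{remark}[Comparison with Foygel and Mackey]
Theorem 2 of \cite{FM}, which also covers noise, requires $\sqrt m\ge2\eta_s+\eta_c+O(1)$. Remark 4 there notes that $m\ge\eta_s^2+\eta_c^2$ would be the right condition for two Gaussian blocks, and that it is nearly right in simulations. For exact recovery, Theorem \ref{th3} removes the factor $2$ and shows that every point of the resulting boundary is sharp. In particular, $\eta_s^2+\eta_c^2$ can underestimate the required $m$ by a factor of two, and asymptotically by no more.
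\end{remark}

\section{Examples}
The following programs illustrate the theorems. Their weights are chosen to make the deviation large, and are not tuned for recovery. In each example $m\to\infty$ with $N/m$ fixed, and $\sigma=\sqrt m$ in model (G).

\begin{example}[Failure at $m/2$]\label{ex1}
In either model write $z=(x,v)$, where $v$ is the last block. Take $z^\star=(e_1,0)$ and
\[
F(x,v)=(1+\epsilon)|x_1|+m\sum_{j\ge2}|x_j|+\|v\| .
\]
This is a sum of norms of the blocks. Its tangent cone is closed, since it is defined by $(1+\epsilon)x_1+m\sum_{j\ge2}|x_j|+\|v\|\le0$. The feasible point with $x=0$ has objective value $\|\Psi e_1\|/\sqrt m$ in (G) and $1$ in (O). As $F(z^\star)=1+\epsilon$, the program fails with probability tending to one.

The subdifferential at $z^\star$ is the product of $\{1+\epsilon\}\times[-m,m]^{N-m-1}$ and the unit ball of $\R^m$. Scale it by $\tau=\lambda\sqrt m$, where $0<\lambda<1$. The squared Gaussian distances to the two factors are then $(1+\epsilon)^2\lambda^2m+o(m)$ and $(1-\lambda)^2m+o(m)$. For $\lambda=1/2$ and $\epsilon\le1$, \eqref{eta} gives $\delta(\D)\le(1/2+\epsilon)m$ for large $m$.
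\end{example}

\begin{example}[Two $\ell_1$ norms]
Most of this effect occurs with the standard penalties. In (G) take $z^\star=(e_1,0)$ and $F=(1+\epsilon)\sqrt{2m/\pi}\,\|x\|_1+\|v\|_1$. Since $\|\Psi e_1\|_1/m\to\sqrt{2/\pi}$ in probability, the same feasible point shows that the program fails with probability tending to one. For small $\epsilon$ and large $m$, \eqref{eta} with $\tau=1/2$ gives
\[
\frac{\delta(\D)}m\le\frac{(1+\epsilon)^2}{2\pi}+\E\big(|g_1|-\tfrac12\big)_+^2+o(1)<0.58 .
\]
\end{example}

\begin{example}[Success at $2m-m^2/N$]
In (G) take $z^\star=(0,e_1)$ and
\[
F=(\sqrt{n/m}+\epsilon)\|x\|+|v_1|+\epsilon\|(v_2,\dots,v_m)\| .
\]
The proof of (c) shows that this program succeeds with probability tending to one, although $\delta(\D)\ge\delta_+-\epsilon'm$, where $\epsilon'\to0$ as $\epsilon\to0$.
\end{example}

\section{Conclusion}
The rule $m=\delta(\D)$ for corrupted sensing depends on the product form of the tangent cone. For general closed cones, noiseless measurements and proportional dimensions, we found the exact window that replaces it, in the Gaussian model at every fixed scaling and in the orthogonal model. We have not treated noise, and we do not know whether the factor $N^C$ can be removed in model (O).

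\appendices
\section{Proof of Main Results}\label{appA}
We first reduce success and failure to one geometric question. We then collect four tools and prove the theorems.

\subsection{Conditions for Success and Failure}
\begin{lemma}\label{geom}
Let $E=\ker A$. Program \eqref{prog} succeeds if and only if $\D\cap E=\{0\}$. If it succeeds, $\D$ is closed and $\delta(\D)>m$, then $\D^\circ\cap E^\perp\ne\{0\}$.
\end{lemma}
\begin{proof}
The first claim follows from the definition of $\D$. For the second, suppose that $\D+E=\R^N$. For each $z\in\D$ there is then $z'\in\D$ with $z+z'\in E$. As $z+z'\in\D$, we get $z'=-z$. So $\D$ is a subspace complementary to $E$, and $\delta(\D)=m$, a contradiction. Hence the convex cone $\D+E$ lies in a half-space through the origin. The outer normal of this half-space belongs to $\D^\circ\cap E^\perp$.
\end{proof}

\subsection{Other Tools}
We use Gaussian concentration freely: a $1$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$ \cite[Theorem 5.6]{BLM}. The next lemma is Gordon's min-max theorem \cite{Gor}, in the form stated in \cite[Theorem 3.1(1)]{HR}, applied to $\max_{(a,b)\in T}\min_{\|u\|=1}\ip u{\Psi a+\sigma b}$.

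\begin{lemma}[Gordon]\label{gordon}
Let $T\subset\R^n\times\R^m$ be compact, and let $h\in\R^n$ and $g\in\R^m$ be independent standard normal vectors. Then
\[
\P\{\exists(a,b)\in T:\Psi a+\sigma b=0\}\le2\,\P\big\{\exists(a,b)\in T:\ \big\|\sigma b-\|a\|g\big\|\le\ip ha\big\}.
\]
\end{lemma}

\begin{lemma}[A scalar inequality]\label{scalar}
Let $m,n,\sigma>0$ and $r\ge0$ be real. Suppose that $0\le P\le\sqrt n$, $0\le R\le\sqrt m\,r$ and $P^2\ge m-2\sigma R+\sigma^2r^2$. Then $(P+R)^2/(1+r^2)\ge d(m,n,\sigma)$.
\end{lemma}
\begin{proof}
For $0\le\lambda\le1$,
\begin{align}
\frac{(P+R)^2}{1+r^2}&\ge2\lambda\sigma(P+R)-\lambda^2\sigma^2(1+r^2)\notag\\
&\ge2\lambda\sigma P+2\lambda(1-\lambda)\sigma R-\lambda^2(P^2+\sigma^2-m).\label{lam}
\end{align}

\textbf{Case I: $P\le\sigma$.} Since $r\ge R/\sqrt m$, we have $mP^2\ge(m-\sigma R)^2$, and so $\sigma R\ge m-P\sqrt m$. Take $\lambda=m/(m+\sigma^2)$. Then \eqref{lam} is at least
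\[
\lambda m+\lambda P\big[2\sigma-2(1-\lambda)\sqrt m-\lambda P\big].
\]
Both $2(1-\lambda)\sqrt m=2\sigma^2\sqrt m/(m+\sigma^2)$ and $\lambda P$ are at most $\sigma$. So \eqref{lam} is at least $\lambda m=m^2/(m+\sigma^2)$.

\textbf{Case II: $P>\sigma$.} Dropping the term with $R$ in \eqref{lam} gives the lower bound $\phi(P)$. If $\sigma^2\ge m$, the second line of \eqref{phi} applies, and $\phi(P)\ge m$ because $(P^2-m)(\sigma^2-m)\ge0$. If $\sigma^2<m$, both lines of \eqref{phi} are nonincreasing for $P\ge\sigma$, and $\phi$ is continuous. Thus $\phi(P)\ge\phi(\sqrt n)$.
\end{proof}

Model (O) needs a substitute for Lemma \ref{gordon}. For $\theta\in(S^{m-1})^k$ and $z\in\R^{km}$, record the parallel and perpendicular parts of each block by
\[
\pi_\theta(z)=\big((\ip{z_l}{\theta_l})_{l\le k},\ (\dist(z_l,\R\theta_l))_{l\le k}\big)\in\R^k\times\R^k .
\]
The map $\pi_\theta$ is $1$-Lipschitz and preserves norms.

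\begin{lemma}[Intersections under block rotations]\label{block}
Let $N=km$ be sufficiently large in terms of $k$. Let $\cC_1,\cC_2\subset\R^N$ be closed convex cones, and let $Q=\operatorname{diag}(Q_1,\dots,Q_k)$ have independent Haar orthogonal blocks. Let $\Omega$ be the set of pairs $(\theta,\theta')$ for which there exist $z\in\cC_1$, $w\in\cC_2$ and $p,q\in[0,\infty)^k$ with
\[
\|p\|^2+\|q\|^2=1,\qquad\|\pi_\theta(z)-(p,q)\|\le2/N,\qquad\|\pi_{\theta'}(w)-(q,p)\|\le2/N .
\]
If $\theta,\theta'$ are independent and uniform on $(S^{m-1})^k$, then
\[
\P\{Q\cC_1\cap\cC_2\ne\{0\}\}\le N^{C}\,\P\{(\theta,\theta')\in\Omega\},
\]
where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The extreme cases come from cones over products of balls. Let the blocks have sizes $n_1,\dots,n_k$. For a coordinate vector $e$ and $\alpha\in[0,\infty)^k$, put
\[
\cB(e,\alpha)=\{se+u:s\ge0,\ u\perp e,\ \|u_l\|\le\alpha_ls\text{ for all }l\},\qquad
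\Delta(\alpha)=\max_{0\le\beta\le\alpha}\frac{(\sum_l\sqrt{n_l}\,\beta_l)^2}{1+\|\beta\|^2}.
\]

\begin{lemma}\label{ball}
We have $\sqrt{\delta(\cB(e,\alpha))}\le\sqrt{\Delta(\alpha)}+O(k)$. Let $\lambda=\sum_l\sqrt{n_l}\,\alpha_l/(1+\|\alpha\|^2)$. If $\lambda\alpha_l\le\sqrt{n_l}$ for all $l$, then the maximum in $\Delta(\alpha)$ is attained at $\beta=\alpha$.
\end{lemma}
\begin{proof}
Every unit vector $z\in\cB(e,\alpha)$ satisfies $\ip gz\le\sqrt{\Delta(\alpha)}+|\ip ge|+\sum_l\big|\|g_l\|-\sqrt{n_l}\big|$. Each of the last $k+1$ terms has bounded second moment, which proves the first claim. For the second, let $0\le\beta\le\alpha$. Then
\[
\sum_l\sqrt{n_l}\,\beta_l\le\sum_l(\sqrt{n_l}-\lambda\alpha_l)\alpha_l+\lambda\ip\alpha\beta=\lambda(1+\ip\alpha\beta)\le\lambda\sqrt{1+\|\alpha\|^2}\sqrt{1+\|\beta\|^2},
\]
with equality at $\beta=\alpha$.
\end{proof}

\subsection{Proof of (a) and (b) in Theorems \ref{th1} and \ref{th2}}
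By \eqref{phi} and \eqref{d}, $d(m,n,\sqrt m)=m/2$ and $d(n,m,\sqrt m)=n^2/N$. So the two theorems give the same $\delta_\pm$ when $\sigma=\sqrt m$. In all cases $\delta_+>m$. The hypothesis of (b) therefore gives $\delta(\D^\circ)\le N-\delta_+-2t\sqrt m$, and hence
\begin{equation}\label{polar}
\sqrt{\delta(\D^\circ)}\le\sqrt{N-\delta_+}-t\sqrt{m/N}.
\end{equation}
By Lemma \ref{geom}, it suffices to bound the probability that $\D\cap E\ne\{0\}$ in (a), and that $\D^\circ\cap E^\perp\ne\{0\}$ in (b).

\textbf{Model (G).} Apply Lemma \ref{gordon} with $T=\D\cap S^{N-1}$. Suppose that $(a,b)$ satisfies the inequality on its right side. Then $a\ne0$, and we may rescale so that $\|a\|=1$. Put
\begin{equation}\label{PR}
P=\ip ha,\qquad R=|\ip gb|,\qquad r=\|b\| .
\end{equation}
Lemma \ref{scalar} applies with $\|g\|^2,\|h\|^2$ in place of $m,n$. Therefore
\begin{equation}\label{aux}
\max_\pm\|\Pi_\D(h,\pm g)\|\ge\frac{P+R}{\sqrt{1+r^2}}\ge\sqrt{d(\|g\|^2,\|h\|^2,\sigma)} .
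\end{equation}
As a function of $(\sqrt m,\sqrt n,\sigma)\in(0,\infty)^3$, $\sqrt d$ is positive, locally Lipschitz and homogeneous of degree one. The hypothesis of (a) forces $t\le\sqrt m$. So there is $c'=c'(K)>0$ such that, whenever $\|g\|$ and $\|h\|$ are within $c't$ of $\sqrt m$ and $\sqrt n$, the right side of \eqref{aux} is at least
\[
\sqrt{\delta_-}-t/2\ge\sqrt{\delta(\D)}+t/2 .
\]
By concentration, \eqref{aux} has probability at most $C\exp(-ct^2)$. This proves (a).

The space $E^\perp=\{(\Psi^Tu,\sigma u):u\in\R^m\}$ is the kernel of $[\,\sigma I_n,\,-\Psi^T\,]$. This matrix is model (G) with $m$ and $n$ exchanged. So (b) follows from \eqref{polar} and the bound just proved.

\textbf{Model (O).} Let $L=\{w:\sum_lw_l=0\}$, so that $L^\perp=\{(u,\dots,u):u\in\R^m\}$. The spaces $E$ and $E^\perp$ have the laws of $Q^TL$ and $Q^TL^\perp$. We apply Lemma \ref{block} to $(\cC_1,\cC_2)=(\D,L)$ for (a), and to $(\D^\circ,L^\perp)$ for (b).

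Let $\varepsilon=c't/\sqrt m$ with a small constant $c'=c'(k)>0$. We have $t\le\sqrt N$, and the claims are trivial for bounded $t$ if $C$ is large. So we may assume that $N$ is large and $1/N\le\varepsilon\le1$. Write $\theta_l=g_l/\|g_l\|$ with $g$ standard normal. Except with probability $C\exp(-ct^2)$,
\[
\big|\|g_l\|-\sqrt m\big|\le\varepsilon\sqrt m\quad\text{for all }l,\qquad|\ip{\theta'_l}{\theta'_j}|\le\varepsilon\quad\text{for all }l\ne j .
\]
Assume these bounds, and let $(\theta,\theta')\in\Omega$ with corresponding $z,w,p,q$.

Suppose first that $w\in L$. We have $\|w_l-q_l\theta_l'\|\le p_l+O(\varepsilon)$ and $\sum_lw_l=0$. Thus
\[
\sum_lp_l\ge\Big\|\sum_lq_l\theta'_l\Big\|-O(\varepsilon)\ge\|q\|-O(\varepsilon).
\]
Also $\sum_lp_l\ge\|p\|$. Since $\|p\|^2+\|q\|^2=1$, we get $\sum_lp_l\ge\kappa-O(\varepsilon)$ with $\kappa=1/\sqrt2$.

Suppose next that $w=(u,\dots,u)\in L^\perp$. Then $\|u\|^2$ and each $p_l^2+q_l^2$ equal $1/k+O(\varepsilon)$. The $\theta_l'$ are nearly orthogonal, so
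\[
\|q\|^2\le\sum_l\ip u{\theta_l'}^2+O(\varepsilon)\le1/k+O(\varepsilon).
\]
Hence $\sum_lp_l\ge\|p\|^2/\max_lp_l\ge\kappa-O(\varepsilon)$, now with $\kappa=(k-1)/\sqrt k$.

In both cases $\|z\|\le1+2/N$ and $\ip z\theta\ge\kappa-O(\varepsilon)$. Therefore
\begin{equation}\label{big}
\|\Pi_{\cC_1}g\|\ge\kappa\sqrt m-O(c't).
\end{equation}
Now $\kappa^2m$ equals $\delta_-$ in the first case and $N-\delta_+$ in the second. If $c'$ is small, the hypothesis of (a), or \eqref{polar}, shows that the right side of \eqref{big} exceeds $\sqrt{\delta(\cC_1)}$ by at least $t/(2\sqrt k)$. By concentration, $\P\{(\theta,\theta')\in\Omega\}\le C\exp(-ct^2)$. Lemma \ref{block} completes the proof.

\subsection{Proof of (c) in Theorems \ref{th1} and \ref{th2}}
Say that a random subspace \emph{reaches} $(e,\alpha)$ if, for each $\epsilon>0$, with probability tending to one it contains a vector $e+u$ with $u\perp e$ and $\|u_l\|<\alpha_l+\epsilon$ for all $l$. Write $\alpha'_l=\alpha_l+\epsilon$ and $z'=z-\ip ez e$. The ratios of the block sizes are fixed, so $\Delta/m$ is a continuous function that does not depend on $m$.

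Suppose that $E^\perp$ reaches $(e,\alpha)$. Take $z^\star=e$ and
\[
F(z)=|\ip ez|+\sum_l\alpha_l'\|z'_l\| ,
\]
which is a sum of norms of the blocks. Its tangent cone is
\[
\D=\Big\{z:\ip ez+\sum_l\alpha'_l\|z_l'\|\le0\Big\}=\cB(e,\alpha')^\circ .
\]
Every nonzero $z\in\D$ has $\ip{e+u}z<0$, so it does not lie in $E$. Thus the program succeeds with probability tending to one, and $\delta(\D)\ge N-\Delta(\alpha')-o(m)$ by Lemma \ref{ball}.

Suppose instead that $k=2$ and that $E$ reaches $(e,\alpha)$. Let $j$ be the block of $e$, and let $l$ be the other block. Take $z^\star=0$. Let $F(z)=\|z_l\|-\alpha_l'\ip ez$ if $\|z_j'\|\le\alpha_j'\ip ez$, and $F(z)=+\infty$ otherwise. This is a sum of proper convex functions of the two blocks, and $\D=\cB(e,\alpha')$. The program fails with probability tending to one, and $\delta(\D)\le\Delta(\alpha')+o(m)$.

Example \ref{ex1} supplies the failing programs for Theorem \ref{th1}. Since $\epsilon$ is arbitrary, it remains to find pairs $(e,\alpha)$ that are reached and have the right value of $\Delta$.

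In (O), $E^\perp$ contains $(U_1^Te_1,\dots,U_{k-1}^Te_1,e_1)$. So it reaches $(e,\alpha)$ with $e=(0,\dots,0,e_1)$ and $\alpha=(1,\dots,1,0)$. By Lemma \ref{ball}, $\Delta(\alpha)=(k-1)^2m/k=N-\delta_+$.

In (G), we show that $E$ reaches a pair with $\Delta(\alpha)=d(m,n,\sigma)$. Exchanging $m$ and $n$ then gives the statement needed for $E^\perp$. The vector $(e_1,-\Psi e_1/\sigma)\in E$ gives $\alpha=(0,\sqrt m/\sigma)$ and $\Delta(\alpha)=m^2/(m+\sigma^2)$. This is the first term of \eqref{d}.

Since $\phi(\sigma)\ge m$, the second term matters only when $\sigma<\sqrt n$, which we now assume. Put
\[
\ell=n-\sigma\sqrt n+\sigma^2<n,\qquad\gamma=\frac{\min\{\ell,m\}}{\sqrt{mn}}<1,\qquad R=\frac{(m-\ell)_+}\sigma,\qquad\mu=\frac{\sqrt{n(1-\gamma^2)}}\sigma .
\]
Bidiagonalize $\Psi$ starting from $u_0=e_1\in\R^m$ \cite{Sil}. For each fixed $J$, this gives random orthonormal systems $u_0,\dots,u_J\in\R^m$ and $w_0,\dots,w_{J-1}\in\R^n$ with
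\[
\Psi w_j=\chi_{n-j}\,u_j+\chi_{m-1-j}\,u_{j+1},
\]
where the coefficients are chi variables with the indicated degrees of freedom. Let
\[
a=-\sqrt{1-\gamma^2}\sum_{j<J}(-\gamma)^jw_j,\qquad b=-\Psi a/\sigma .
\]
Then $(a,b)\in E$. Up to errors $O(\gamma^{J-1})+o(1)$ in probability,
\[
\|a\|=1,\qquad\ip b{e_1}=\mu,\qquad\dist(b,\R e_1)=\frac{\sqrt m-\gamma\sqrt n}\sigma=\frac R{\sqrt m}.
\]
So $E$ reaches $(e,\alpha)$ with $e=(0,e_1)$ and $\alpha=(1,R/\sqrt m)/\mu$. Put
\[
S=1+\mu^2+\frac{R^2}m=\frac{\sigma^2+n-m+2\sigma R}{\sigma^2},\qquad\tau=\frac{\sqrt n+R}S .
\]
Lemma \ref{ball} gives $\Delta(\alpha)=\tau(\sqrt n+R)$, provided that $\tau\le\sqrt n$ and $\tau R\le m$. If $\ell\le m$, then $\tau=\sigma$, both conditions hold, and $\Delta(\alpha)=m-(\sqrt n-\sigma)^2$. If $\ell>m$, then $R=0$ and $S\ge1$, both conditions hold, and $\Delta(\alpha)=n\sigma^2/(n+\sigma^2-m)$. In each case $\Delta(\alpha)=\phi(\sqrt n)$, as required.

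\subsection{Proof of Theorem \ref{th3}}
Apply Lemma \ref{gordon} with $T=\overline\D\cap S^{N-1}$. Suppose that $(a,b)$ satisfies the inequality on its right side. Rescale so that $\|a\|=1$ and use the notation \eqref{PR}. Then $P\ge\|\sqrt m\,b-g\|$. Put
\[
D_s=\dist(h,\tau\partial f_1(x^\star)),\qquad D_c=\max_\pm\dist(\pm g,\tau\partial f_2(v^\star)).
\]
Every subgradient of $F$ at $z^\star$ has nonpositive inner product with $(a,b)$. Hence
\[
P+R\le D_s+rD_c\le(D_s+D_c)\max\{1,r\}.
\]
If $r\ge1$, projecting $\sqrt m\,b-g$ onto $b$ gives $P\ge\sqrt m\,r-R/r$, so $P+R\ge\sqrt m\,r$. If $r<1$, projecting it onto $g$ gives $P\ge\|g\|-\sqrt m\,R/\|g\|$, so $P+R\ge\min\{\|g\|,\|g\|^2/\sqrt m\}$. In both cases
\[
D_s+D_c+2(\sqrt m-\|g\|)_+\ge\sqrt m\ge\eta_s+\eta_c+t .
\]
By concentration, this event has probability at most $C\exp(-ct^2)$. The converse is Example \ref{ex1}.

\section{Proof of Lemma \ref{block}}\label{appB}
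We detect an intersection through the minimizer of a strongly convex function, and we bound the density of that minimizer. The change of variables follows the Kac--Rice method. The averaged determinant in Step 3 is a block version of the finite free convolution of \cite{MSS}. The two vectors of Step 4 are modeled on the messages in vector approximate message passing \cite{RSF}.

Let $P_0=\P\{Q\cC_1\cap\cC_2\ne\{0\}\}$, $\rho=N^{-5}$ and $\nu=N^{-M}$. Constants $C$ depend only on $k$. The constant $M=M(k)$ is chosen after them, so large that every error $N^C\nu$ below is negligible. Constants $C'$ may also depend on $M$.

\textbf{Step 1: a strongly convex problem.} For independent standard normal $g,g'\in\R^N$, put
\[
G(z)=\tfrac12\dist^2(z,\cC_1)+\tfrac\rho2\|z\|^2-\ip gz,\qquad
H(w)=\tfrac12\dist^2(w,\cC_2)+\tfrac\rho2\|w\|^2-\ip{g'}w .
\]
Both functions are $\rho$-strongly convex and have $2$-Lipschitz gradients. Let $z$ minimize $G(z)+H(Qz)$. Put $w=Qz$ and $\zeta=\nabla H(w)=-Q\nabla G(z)$.

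Fix $Q$ such that $Q\cC_1\cap\cC_2$ contains a unit vector $w_0$, and let $h=Qg+g'$. Then $w$ minimizes $J(w)-\ip hw$, where
\[
J(w)=\tfrac12\dist^2(w,Q\cC_1)+\tfrac12\dist^2(w,\cC_2)+\rho\|w\|^2 .
\]
With probability at least $0.23$, we have $\ip h{w_0}\ge1$ and $\|h\|,\|g'\|\le N$. Comparing $w$ with $w_0/(2\rho)$ then gives $J(w)+1/(4\rho)\le N\|w\|$. Consequently
\begin{equation}\label{s1}
N^4/4\le\|w\|\le N^6,\qquad\|\zeta\|\le3N^6,\qquad\dist(z,\cC_1),\ \dist(w,\cC_2)\le\frac{\|w\|}{2N}.
\end{equation}

Since $\nabla J(w)=h$ and $\nabla J$ is $4$-Lipschitz, changes in $h$ and $w$ satisfy $\ip{\Delta w}{\Delta h}\ge\|\Delta h\|^2/4$. So each coordinate of $w$ increases at rate at least $1/4$ in the same coordinate of $h$. Moreover, $\zeta$ is a function of $h$ minus the Gaussian vector $(g'-Qg)/2$, which is independent of $h$. These two facts show that, except with probability $O(k/N)$,
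\begin{equation}\label{s2}
\|w_l\|\ge1/N,\qquad\dist(\zeta_l,\R w_l)\ge1/N\qquad\text{for all }l.
\end{equation}
By Fubini's theorem, we can fix $g,g'$ so that \eqref{s1} and \eqref{s2} hold with probability at least $P_0/5$ over $Q$. From now on $G$ and $H$ are deterministic.

\textbf{Step 2: smoothing.} Let $u,u'$ be independent $N(0,\nu^2I)$ vectors, independent of $Q$, with density $\varphi$. Redefine $(z,w)$ as the solution of
\[
w-Qz=u,\qquad\nabla H(w)+Q\nabla G(z)=u',
\]
and keep the notation $\zeta=\nabla H(w)$. By strong convexity the solution exists, is unique, and is $N^C$-Lipschitz in $(u,u')$. So, with probability at least $P_0/10$, it lies in the deterministic set $\cS$ of pairs $(z,w)$ such that:
\begin{enumerate}
\item[(i)] $\|w\|,\|\zeta\|\le N^7$, and $\|w_l\|\ge N^{-2}$ and $\dist(\zeta_l,\R w_l)\ge N^{-2}$ for all $l$;
\item[(ii)] $\dist(z,\cC_1)$ and $\dist(w,\cC_2)$ are at most $\|w\|/N$;
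\item[(iii)] some block-diagonal orthogonal matrix $O$ has $\|w-Oz\|\le N\nu$ and $\|\zeta+O\nabla G(z)\|\le N\nu$.
\end{enumerate}
The Hessians $X=\nabla^2G(z)$ and $Y=\nabla^2H(w)$ exist almost everywhere and have spectra in $[\rho,2]$. For each $Q$, the map $(z,w)\mapsto(u,u')$ is a bi-Lipschitz bijection with absolute Jacobian $\det(QXQ^T+Y)$. Hence $(z,w)$ has density
\[
\psi(z,w)=\E_Q\big[\varphi(w-Qz)\,\varphi(\zeta+Q\nabla G(z))\,\det(QXQ^T+Y)\big],
\]
and $P_0\le10\int_\cS\psi$. In Steps 3--5 we fix $(z,w)\in\cS$.

\textbf{Step 3: averaging the determinant.} In each block choose a plane that contains $z_l$ and $(\nabla G(z))_l$. Let $V$ be Haar distributed on the group of block-diagonal orthogonal matrices that fix these planes pointwise. Replacing $Q$ by $QV$ changes neither its law nor the two factors $\varphi$.

There is a random block-diagonal $W$, independent of $V$, such that each $W_l$ is a product of at most two reflections and $WV$ has the law of $Q$. Indeed, let $W_l$ send an orthonormal basis of the plane to a uniformly random orthonormal pair. The matrices
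\[
QVXV^TQ^T+Y\qquad\text{and}\qquad QWVXV^TW^TQ^T+Y
\]
differ by rank at most $4k$ and have spectra in $[2\rho,4]$. The ratio of their determinants is therefore at most $(2/\rho)^{4k}$. Averaging over $V$ and $W$ gives
\begin{equation}\label{split}
\psi(z,w)\le N^C\,\cK\cdot\E_Q\det(QXQ^T+Y),\qquad\cK=\E_Q\big[\varphi(w-Qz)\,\varphi(\zeta+Q\nabla G(z))\big].
\end{equation}

For $i\in\{0,\dots,m\}^k$, let $a_i(X)\ge0$ be the sum of the principal minors of $X$ that use $i_l$ indices from block $l$. For $\Gamma=\operatorname{diag}(\gamma_1I,\dots,\gamma_kI)$ we have
\begin{equation}\label{gen}
\det(X+\Gamma)=\sum_ia_i(X)\prod_l\gamma_l^{m-i_l}.
\end{equation}
In particular $a_i(QXQ^T)=a_i(X)$. Expand $\det(QXQ^T+Y)$ in complementary minors of the two summands. Averaging over coordinate signs removes the nonprincipal minors. Averaging over permutations within blocks then gives
\begin{equation}\label{conv}
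\E_Q\det(QXQ^T+Y)=\sum_iT_i,\qquad T_i=\frac{a_i(X)\,a_{m-i}(Y)}{\prod_l\binom m{i_l}},
\end{equation}
where $m-i=(m-i_l)_{l\le k}$.

Fix $i$ and put $\lambda_l=(i_l+1)/(m+2)$. Then $i_l$ is the mode of the binomial law with parameters $(m,\lambda_l)$, so $\binom m{i_l}\lambda_l^{i_l}(1-\lambda_l)^{m-i_l}\ge1/(m+1)$. For any $s_1,\dots,s_k>0$, let $\Gamma$ and $\Gamma'$ have blocks $(1-\lambda_l)s_lI$ and $\lambda_ls_lI$. Keeping one term of \eqref{gen} for each of $X$ and $Y$ gives
\begin{equation}\label{Ti}
T_i\le(m+1)^k\,\frac{\det(X+\Gamma)\det(Y+\Gamma')}{\prod_ls_l^m}.
\end{equation}

\textbf{Step 4: choosing $s$.} Define
\[
\xi=\nabla G(z)+\Gamma z,\qquad\xi'=\zeta+\Gamma'w,\qquad\tilde\xi=\Gamma w-\zeta .
\]
Then $w_l=(\tilde\xi_l+\xi_l')/s_l$. By (i), $\|\tilde\xi_l\|$ and $\|\xi'_l\|$ are at least $N^{-2}$. In the variable $x=s_l\|w_l\|/\|\zeta_l\|$, the equation $\ip{\tilde\xi_l}{\xi'_l}=0$ has the form
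\[
\lambda_l(1-\lambda_l)x^2+bx=1,\qquad|b|\le1 .
\]
It has a root between $1/2$ and $2/(\lambda_l(1-\lambda_l))$, and the corresponding $s_l$ lies in $[N^{-C},N^C]$. At this root, $\tilde\xi_l/s_l$ and $\xi_l'/s_l$ are orthogonal parts of $w_l$. Call their lengths $p_l\|w\|$ and $q_l\|w\|$, so that $\|p\|^2+\|q\|^2=1$.

Now round each $s_l$ to the nearest multiple of $\nu$. Then $(i,s)$ belongs to a deterministic family of size at most $N^{C'}$. After rounding, the cosine of the angle between $\tilde\xi_l$ and $\xi_l'$ is at most $N^C\nu$ in absolute value. By (i) and (iii),
\[
\|O\xi-\tilde\xi\|\le N^C\nu,\qquad\|\xi\|,\|\xi'\|\le N^C .
\]
Put $\theta_l=\xi_l/\|\xi_l\|$ and $\theta'_l=\xi'_l/\|\xi_l'\|$. Since $\pi_\theta(z)=\pi_{O\theta}(Oz)$, the vectors $\pi_\theta(z/\|w\|)$ and $\pi_{\theta'}(w/\|w\|)$ are within $N^C\nu\le1/N$ of $(p,q)$ and $(q,p)$ respectively. By (ii), projecting $z/\|w\|$ onto $\cC_1$ and $w/\|w\|$ onto $\cC_2$ adds at most $1/N$ to these errors. Hence $(\theta,\theta')\in\Omega$.

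\textbf{Step 5: bounding $\cK$.} The quantity $\cK$ is a product of factors $\cK_l$, one for each block. With $z$ fixed, regard $\cK_l$ as a function of two free vectors $(w_l,\zeta_l)$. It is a probability density on $\R^{2m}$, and it is invariant under a simultaneous orthogonal transformation of the two vectors. In the linear coordinates $(\tilde\xi_l,\xi'_l)$ this density becomes $s_l^{-m}\cK_l$. It is a Gaussian mixture, and its logarithm is $N^C\nu^{-2}$-Lipschitz within distance one of our point.

Let $\Lambda(u)=|S^{m-1}|\,\|u\|^{m-1}$ be the area of the centered sphere through $u$, and let $\iota=\nu^3$. Consider the pairs of vectors whose two norms exceed $\|\tilde\xi_l\|$ and $\|\xi_l'\|$ by amounts in $[0,\iota]$, and whose cosine is within $\iota$ of that of $(\tilde\xi_l,\xi_l')$. For large $m$, the cosine of two independent uniform directions has density at least one on $[-2/N,2/N]$. So these pairs fill a volume of at least $\iota^3\Lambda(\tilde\xi_l)\Lambda(\xi'_l)$.

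Each such pair is within $N^C\iota$ of a simultaneous orthogonal image of $(\tilde\xi_l,\xi'_l)$. The density there is thus at least half of its value at our point. The total mass is one, and $\Lambda(\xi_l)\le3\Lambda(\tilde\xi_l)$ because $\|\xi_l\|\le(1+1/N)\|\tilde\xi_l\|$. We conclude that
\begin{equation}\label{K}
\cK_l\le\frac{N^{C'}s_l^m}{\Lambda(\xi_l)\Lambda(\xi'_l)} .
\end{equation}

\textbf{Step 6: integration.} The powers of $s_l$ in \eqref{Ti} and \eqref{K} cancel. Combining these bounds with \eqref{split} and \eqref{conv}, we obtain, almost everywhere on $\cS$,
\[
\psi(z,w)\le N^{C'}\sum_{(i,s)}\mathbf 1\big\{(\theta,\theta')\in\Omega,\ \|\xi\|,\|\xi'\|\le N^C\big\}\,
\frac{\det(X+\Gamma)\det(Y+\Gamma')}{\prod_l\Lambda(\xi_l)\Lambda(\xi_l')},
\]
where the sum runs over the deterministic family of Step 4. For fixed $(i,s)$, the maps $z\mapsto\xi$ and $w\mapsto\xi'$ are bi-Lipschitz bijections, and their Jacobians are the two determinants. Change variables to $(\xi,\xi')$ and use polar coordinates in every block. The factors $\Lambda$ cancel, and each summand has integral at most $N^{2kC}\,\P\{(\theta,\theta')\in\Omega\}$, with $\theta,\theta'$ now independent and uniform. There are at most $N^{C'}$ summands, so
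\[
P_0\le10\int_\cS\psi\le N^{C'}\,\P\{(\theta,\theta')\in\Omega\}.
\]
This proves Lemma \ref{block}.

\begin{thebibliography}{99}
\bibitem{FM} R. Foygel and L. Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014. arXiv:1305.2524.
\bibitem{CL} J. Chen and Y. Liu, ``Stable recovery of structured signals from corrupted sub-Gaussian measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019. arXiv:1709.05827.
\bibitem{SCL} Z. Sun, W. Cui, and Y. Liu, ``Phase transitions in recovery of structured signals from corrupted measurements,'' arXiv:2101.00599.
\bibitem{ZLL} H. Zhang, Y. Liu, and H. Lei, ``On the phase transition of corrupted sensing,'' 2017. arXiv:1705.07539.
\bibitem{HR} Q. Han and H. Ren, ``Gaussian random projections of convex cones: Approximate kinematic formulae and applications,'' arXiv:2212.05545.
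\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{MT} M. B. McCoy and J. A. Tropp, ``The achievable performance of convex demixing,'' arXiv:1309.7478.
\bibitem{OT} S. Oymak and J. A. Tropp, ``Universality laws for randomized dimension reduction, with applications,'' \emph{Inf. Inference}, vol. 7, 2018.
\bibitem{KVC} Y. Kabashima, M. Vehkaper\"a, and S. Chatterjee, ``Typical $\ell_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices,'' \emph{J. Stat. Mech.}, P12003, 2012.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Gor} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 1317, 1988.
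\bibitem{Sil} J. W. Silverstein, ``The smallest eigenvalue of a large dimensional Wishart matrix,'' \emph{Ann. Probab.}, vol. 13, 1985.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Finite free convolutions of polynomials,'' \emph{Probab. Theory Related Fields}, vol. 182, 2022.
\bibitem{RSF} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\end{thebibliography}
\end{document}
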